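# A Simple Proof of the Lower Bounds for Neural Computation without Firing Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass has shown that a single gate with access to firing correlations computes boolean functions for which standard neural networks need many gates. His lower bounds for sigmoidal nets rest on two separate estimates for the VC-dimension, which in turn rest on the topological bounds of Warren and Khovanskii.

We give a short, self-contained proof of the full theorem. One minimization argument treats piecewise rational and exponential activation functions together. It uses no bound on VC-dimension, sign patterns or numbers of connected components. Beyond calculus and linear algebra it needs only the theorems of Carathéodory and Sard.

## 1 Introduction

Standard neural network models describe a neuron by its firing rate alone. In [Maass, 2000] they are extended by *complex* gates, which also respond to firing correlations. The main separation result of that article, its Theorem 3.1, concerns functions that one complex gate can compute. For a combinatorial parameter $N$ of the function, a standard network needs $N/\log(N+1)$ threshold gates, or $\Omega(N^{1/2})$ piecewise rational gates, or $\Omega(N^{1/4})$ gates that involve exponentiation. Depth and weights are unrestricted.

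The proof given there follows [Koiran, 1996] in reducing the sigmoidal cases to two quoted theorems on VC-dimension, and the difficulty lies in those theorems. The bound of [Goldberg, Jerrum, 1995] expands all branches of a computation into polynomials and counts their sign patterns by [Warren, 1968]. The bound of [Karpinski, Macintyre, 1997] combines Warren's decomposition of an arrangement of hypersurfaces with bounds on the number of components of their intersections. These come from the root bound of [Khovanskii, 1980], which starts from Bézout's theorem; see [Lotz, Natarajan, 2026] for a recent direct proof. In [Li et al., 2026] this chain is still cited as giving the best known size bound for unrestricted sigmoid networks.

In contrast, we never study how the parameter space is cut into cells. We express a whole computation, with all its case distinctions, by one equation of bounded degree. For each of $2^N$ bit strings we then minimize the largest error in $N$ such equations. The minimizers are distinct, and by Carathéodory's theorem each of them solves one of a few small systems. A crude bound on the number of roots finishes the proof, and we prove that bound as well.

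Several ingredients are taken from earlier work.

- The complex gate, the restriction of the input and the count for threshold circuits are from [Koiran, 1996], [Maass, 1997] and [Maass, 2000]. Gate values appear as extra unknowns in [Karpinski, Macintyre, 1997]. Encoding formulas by sums of squares and products is folklore.
- Applying Carathéodory's theorem at a minimax point is classical in approximation theory [Cheney, 1966]. Identifying a concept by a few examples and some side information is the idea of sample compression [Littlestone, Warmuth, 1986]. For model-theoretic treatments of classes like ours see [Johnson, Laskowski, 2010] and [Filmus et al., 2026].
- The root bound is a weak form of Khovanskii's theorem, and eliminating one exponential at a time is his idea. We keep its proof short with two standard devices: perturbation by pure powers (see [Basu et al., 2006]) and a new variable for the inverse of a Jacobian (compare [Wilkie, 1996]).

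What is new, to our knowledge, is the minimization argument that replaces both VC-dimension theorems.

Section 2 fixes the definitions. Section 3 contains the theorem and its proof, and section 4 supplies the root bound. We conclude in section 5.

## 2 Definition of the Model

A *complex threshold gate* with predecessors $U=\{u_1,\dots,u_n\}$ receives firing rates $o(u)$ for $u\in U$ and correlations $c(S)$ for $S\subseteq U$. It outputs 1 if

$$\sum_{u\in U}\alpha_u\, o(u)+\sum_{S\subseteq U}\alpha_S\, c(S)\prod_{u\in S}o(u)+\alpha\ \ge\ 0, \tag{2.1}$$

and 0 otherwise.

A *standard gate* applies an activation function $\sigma:\mathbf R\to\mathbf R$ to an affine function of its inputs. For a *threshold gate*, $\sigma$ is the Heaviside function. Standard nets are feedforward, with arbitrary architecture and arbitrary real weights. Their output is rounded to 0 or 1, and we regard the rounding as part of the activation function of the output gate.

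We need only one property of the activation functions. An *exponential polynomial* of degree at most $d$ is a real polynomial of degree at most $d$ in variables $x_j$ and their exponentials $e^{x_j}$. Partial differentiation does not raise this degree.

**Definition 2.1** *A function $P$ describes $\sigma$ if for all real $z,y$*

$$y=\sigma(z)\iff P(z,y,\xi)=0\ \text{ for some real vector }\xi .$$

For example, $y(1+e^z)-e^z$ describes the logistic sigmoid. In general one gives each intermediate value its own auxiliary variable and uses the following translations, with a fresh $\xi$ each time.

| Condition | Equation |
|---|---|
| $P=0$ and $Q=0$ | $P^2+Q^2=0$ |
| $P=0$ or $Q=0$ | $PQ=0$ |
| $x\ge0$ | $x-\xi^2=0$ |
| $x>0$ | $x\xi^2-1=0$ |
| $y=1/x$ | $xy-1=0$ |
| $y=e^x$, or $x=\ln y$ | $y-e^x=0$ |

Thus every piecewise rational function is described by a polynomial. Every function built from arithmetic operations, exponentials, logarithms and finitely many case distinctions is described by an exponential polynomial. Rounding preserves both properties.

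Different gates may have different activation functions. The constants in $O$ and $\Omega$ depend only on a common bound for the degrees and the numbers of variables of their descriptions. Some such bound is implicit in the original theorem, since one gate with arbitrarily many pieces can compute any boolean function. We write $\log$ for the logarithm to base 2.

## 3 Lower Bounds for Simulating a Complex Threshold Gate

Let $\mathcal C$ be a class of nonempty subsets of $U$. The boolean function $F_{\mathcal C}$ of the variables $x_1,\dots,x_n$ and $x_S$, $S\in\mathcal C$, is

$$F_{\mathcal C}=\bigvee_{S\in\mathcal C}\Big(x_S\wedge\bigwedge_{u_j\in S}x_j\Big).$$

**Theorem 3.1** ([Maass, 2000]) *One complex threshold gate computes $F_{\mathcal C}$.*

*Suppose that $\mathcal C$ contains $N\ge1$ sets $S_1,\dots,S_N$, none of which is contained in another. If a standard net with $\ell$ gates computes $F_{\mathcal C}$, then*

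- *$\ell\ge N/\log(N+1)$ if its gates are threshold gates;*
- *$\ell=\Omega(N^{1/2})$ if its activation functions are described by polynomials, in particular if they are piecewise rational;*
- *$\ell=\Omega(N^{1/4})$ if its activation functions are described by exponential polynomials.*

We use two classical facts. By *Carathéodory's theorem*, a point in the convex hull of a subset of $\mathbf R^\ell$ is a convex combination of at most $\ell+1$ points of that subset. By *Sard's theorem*, the critical values of a smooth map between manifolds form a set of measure zero.

A real solution of $m$ equations in $m$ unknowns is *regular* if the Jacobian determinant does not vanish there. Theorem 4.1 below shows that a system of bounded degree has at most $2^{O(m)}$ regular solutions if it consists of polynomials, and at most $2^{O(m^2)}$ if it consists of exponential polynomials.

**Proof:** For the complex gate take $o(u_j)=x_j$ and $c(S)=x_S$ in (2.1). Choose $\alpha=-1/2$ and $\alpha_S=1$ for $S\in\mathcal C$, and let all other weights be 0.

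Now consider a standard net for $F_{\mathcal C}$. Discard the gates that do not lead to the output, and number the rest $1,\dots,\ell$ in topological order. For $i\in\{1,\dots,N\}$ and $b\in\{0,1\}^N$, let $(x_1,\dots,x_n)$ be the characteristic vector of $S_i$, let $x_{S_j}=b_j$ for all $j$, and let the other $x_S$ be 0. Since $S_j\subseteq S_i$ only for $j=i$, the output is $b_i$. On this input gate $g$ computes

$$y_g=\sigma_g(z_g),\qquad z_g=a_{gi}+\theta_g+\sum_{j<g}\alpha_{gj}\,y_j . \tag{3.1}$$

Here $a_{gi}$ collects the bias and the contribution of $x_1,\dots,x_n$, so it does not depend on $b$. The term $\theta_g$ is the contribution of the $x_S$, so it does not depend on $i$. The equations (3.1) define an output $y_\ell=\mathrm{out}(i,\theta)$ for every $\theta\in\mathbf R^\ell$, and we have shown:

$$\text{for every } b\in\{0,1\}^N \text{ there is a } \theta \text{ with } \mathrm{out}(i,\theta)=b_i \text{ for all } i. \tag{3.2}$$

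We treat both kinds of sigmoidal nets together, in four steps.

*Step 1: One equation for each computation.* Let $P_g$ describe $\sigma_g$. Collect the variables $z_g,y_g,\xi_g$ of all gates in a vector $w\in\mathbf R^r$, where $r=O(\ell)$. For $\beta\in\{0,1\}$ put

$$E_i^\beta(\theta,w)=(y_\ell-\beta)^2+\sum_g P_g(z_g,y_g,\xi_g)^2+\sum_g\Big(z_g-a_{gi}-\theta_g-\sum_{j<g}\alpha_{gj}y_j\Big)^2 .$$

This is a nonnegative polynomial, or exponential polynomial, of bounded degree. The function $E_i^\beta(\theta,\cdot)$ has a zero if and only if $\mathrm{out}(i,\theta)=\beta$.

*Step 2: A different minimizer for each $b$.* We will choose a large number $M$ and then *shifts* $p\in[0,1]^\ell$, $q_i\in[0,1]^r$, $\eta_i\in[0,1]$ for $i=1,\dots,N$. The shifts serve only to make solutions regular in Step 4. Given $b$, write $G_i=M E_i^{b_i}$ and define

$$H_i(\theta,w)=G_i(\theta,w)+\tfrac12|w-q_i|^2+\eta_i,$$

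$$\Psi_b(\theta,w_1,\dots,w_N)=\tfrac12|\theta-p|^2+\max_i H_i(\theta,w_i).$$

The function $\Psi_b$ is continuous and tends to infinity with its argument, so it attains its minimum.

By (3.2) we can fix for each $b$ a point at which all $E_i^{b_i}(\theta,w_i)$ vanish. Evaluating $\Psi_b$ there gives $\min\Psi_b\le K$, where $K$ is independent of $b$, of $M$ and of the shifts. All terms in $\Psi_b$ are nonnegative. Hence at any minimizer $\theta$ and the $w_i$ lie in closed balls that depend only on $K$, $\ell$ and $r$, and

$$E_i^{b_i}(\theta,w_i)\le K/M\qquad\text{for all } i .$$

The sums $E_i^0(\theta,w)+E_i^1(\theta,w')$ never vanish, because $\mathrm{out}(i,\theta)$ cannot be both 0 and 1. By compactness they are all at least some $\delta>0$ on these balls. Fix $M>2K/\delta$. If minimizers of $\Psi_b$ and $\Psi_{b'}$ had the same $\theta$ and $b_i\ne b_i'$, we would get $\delta\le 2K/M$. So for all shifts, *minimizers for different $b$ have different $\theta$.*

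*Step 3: Each minimizer solves a small system.* Take a minimizer of $\Psi_b$. Replacing each $w_i$ by a minimizer of $H_i(\theta,\cdot)$ does not increase $\Psi_b$, so we may assume that $\nabla_wH_i(\theta,w_i)=0$ for all $i$.

Let $t=\max_iH_i(\theta,w_i)$. Consider the vectors $\theta-p+\nabla_\theta G_i(\theta,w_i)\in\mathbf R^\ell$ for those $i$ that attain this maximum. Their convex hull contains 0. Otherwise some direction would have negative inner product with all of them, and a small move of $\theta$ in that direction would lower $\Psi_b$. By Carathéodory's theorem, a set $I$ of at most $\ell+1$ of these indices suffices, with coefficients $\lambda_i$ that sum to 1. Therefore

$$\begin{aligned}
\theta+\sum_{i\in I}\lambda_i\nabla_\theta G_i(\theta,w_i)&=p,\\
w_i+\nabla_wG_i(\theta,w_i)&=q_i &&(i\in I),\\
t-G_i(\theta,w_i)-\tfrac12|\nabla_wG_i(\theta,w_i)|^2&=\eta_i &&(i\in I).
\end{aligned}\tag{3.3}$$

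The second line says $\nabla_wH_i=0$. The third says $H_i=t$, with $w_i-q_i$ substituted from the second.

Write one $\lambda_i$ as 1 minus the sum of the others. Then (3.3) is a system of bounded degree in $\theta$, $t$, the $w_i$ for $i\in I$, and $|I|-1$ coefficients. It has

$$m=\ell+|I|(r+1)=O(\ell^2)$$

equations and equally many unknowns.

*Step 4: Counting.* The left side of (3.3) is a smooth map $\mathbf R^m\to\mathbf R^m$ that does not involve the shifts. It is determined by the pairs $(i,b_i)$ with $i\in I$, so there are at most $(2N)^{\ell+1}$ possible maps. The right side consists of $m$ distinct coordinates of the shifts. By Sard's theorem we can choose the shifts so that, for every one of these maps, the right side is a regular value. Then all solutions of all systems (3.3) are regular.

By Steps 2 and 3 these systems together have at least $2^N$ solutions. Theorem 4.1 now gives

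$$N\le(\ell+1)\log(2N)+\begin{cases}O(\ell^2)&\text{for polynomials,}\\ O(\ell^4)&\text{for exponential polynomials.}\end{cases}$$

One of the two terms on the right is at least $N/2$. Either way we obtain $\ell=\Omega(N^{1/2})$ in the first case and $\ell=\Omega(N^{1/4})$ in the second.

For *threshold circuits* we return to (3.1). Call the list of outputs of a gate for $i=1,\dots,N$ its *table*. Once the tables of gates $1,\dots,g-1$ are fixed, gate $g$ compares $N$ fixed numbers with $-\theta_g$. This leaves at most $N+1$ possibilities for its table. By (3.2) the last gate has $2^N$ possible tables, so $2^N\le(N+1)^\ell$. ∎

## 4 Counting Regular Solutions

It remains to prove the root bound. This section does not depend on section 3.

**Theorem 4.1** *Let $0\le k\le m$. Let $f_1,\dots,f_m$ be real polynomials in $x_1,\dots,x_m,e^{x_1},\dots,e^{x_k}$ of degrees at most $d_1,\dots,d_m$, and put $D=4+\sum_j d_j$. Then the system $f=0$ has at most*

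$$(2^kD)^{m+2k}$$

*regular solutions. For $k=0$ it has at most $\prod_j(d_j+1)$.*

For bounded degrees these numbers are $2^{O(m^2)}$ and $2^{O(m)}$, as used above.

**Proof:** We use induction on $k$, for all $m$ at once. Take any $s$ distinct regular solutions. It suffices to bound $s$.

Let $k=0$. For small $\varepsilon\neq0$, the implicit function theorem gives a set $X$ of $s$ distinct solutions of the perturbed system $f_j=\varepsilon x_j^{d_j+1}$, $j=1,\dots,m$. On $X$ we may replace a factor $x_j^{d_j+1}$ of a monomial by $f_j/\varepsilon$, which lowers the total degree. So every polynomial agrees on $X$ with a combination of monomials in which each $x_j$ has exponent at most $d_j$. Polynomials interpolate every function on $X$, and therefore $s\le\prod_j(d_j+1)\le D^m$.

Let $k>0$. Replace $e^{x_k}$ by a new variable $y$, which turns $f$ into $\tilde f(x,y)$. Let $J(x,y)$ be the determinant whose rows are the coefficient vectors of

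$$d\tilde f_1,\ \dots,\ d\tilde f_m,\ \ dy-y\,dx_k .$$

It has degree at most $D-3$ and does not contain $e^{x_k}$. Adding $y$ times the $y$-column to the $x_k$-column shows that $J(x,e^{x_k})$ is the Jacobian determinant of $f$. Put

$$\Gamma=\{(x,y,z)\in\mathbf R^{m+2}:\ \tilde f=0,\ zJ=1\},\qquad h=ye^{-x_k}.$$

Our $s$ solutions give $s$ points of the closed set $\Gamma$ at which $h=1$.

Since $dh=e^{-x_k}(dy-y\,dx_k)$, the map $(\tilde f,h,zJ)$ has Jacobian determinant $e^{-x_k}J^2$, which is nonzero on $\Gamma$. So $\Gamma$ is a smooth curve on which $h$ has no critical point. By Rolle's theorem, our $s$ points lie on different components of $\Gamma$. Each component is unbounded, since otherwise it would be compact and $h$ would have a maximum on it.

Let $\rho=|x|^2+y^2+z^2$. By Sard's theorem, $\rho|_\Gamma$ has a regular value $R$ that exceeds the values of $\rho$ at our $s$ points. Each of the $s$ components contains a point with $\rho=R$. Thus

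$$\tilde f=0,\qquad zJ=1,\qquad \rho=R$$

has at least $s$ regular solutions. This system has $m+2$ unknowns and $k-1$ exponentials. Its two new equations have degrees at most $D-2$ and 2, so $D$ is replaced by $2D$. By induction,

$$s\le(2^{k-1}\cdot2D)^{(m+2)+2(k-1)}=(2^kD)^{m+2k}.\qquad ∎$$

**Remark 4.2** The bound $\Omega(N^{1/4})$ also holds if exponentiation is understood broadly enough to include, for example, the error function. Fix finitely many smooth functions $\varphi_a:\mathbf R\to\mathbf R$ with $\varphi_a'=Q_a(x,\varphi_1,\dots,\varphi_a)$ for polynomials $Q_a$, and admit the terms $\varphi_a(x_j)$ in descriptions. Differentiation now raises degrees by at most a constant, so section 3 is unchanged.

In the proof of Theorem 4.1, eliminate these $O(m)$ terms in order of decreasing $a$. When $y$ replaces $\varphi_a(x_j)$, take

$$\omega=dy-Q_a\big(x_j,\varphi_1(x_j),\dots,\varphi_{a-1}(x_j),y\big)\,dx_j$$

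as the last row of $J$, and put $h=y-\varphi_a(x_j)$. As $J\ne0$, the form $\omega$ orients $\Gamma$. At every zero of $h$ we have $dh=\omega$, so $h$ crosses zero only upwards. A component that contains a zero therefore contains just one and is not a loop, so it is unbounded. The rest is as before, with $D$ growing by a constant factor in each step. The bound $2^{O(m^2)}$ follows again.

## 5 Conclusions

We have proved all parts of Maass's separation theorem with the original bounds, and without restrictions on depth, weights or the margin at the output. The proof also shows where the exponents come from. A minimizer involves only $\ell+1$ computations with $O(\ell)$ variables each, which gives $\ell^2$. Each eliminated exponential doubles the sum of the degrees, which turns $\ell^2$ into $\ell^4$.

We have not improved the exponent $1/4$. (The last item of Corollary 3.2 in [Maass, 2000] is printed with exponent $1/2$, but its derivation from Theorem 3.1 gives $1/4$.) By Step 4, the exponent $1/2$ would follow from a bound of $2^{O(m)}$ regular solutions for exponential systems of bounded degree.
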